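\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\DeclareMathOperator{\supp}{supp}

\title{Anisotropic diffusion with trapped field lines is solvable in almost linear time for smooth, non-aligned fields and tensor-product elements of degree at most five}
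\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct an overlapping Schwarz solver for anisotropic diffusion along a curved field in two and three dimensions. Local Schwarz smoothers are known to deteriorate as the anisotropy ratio $\epsilon$ tends to zero. We ask whether such a smoother can still be completed to a solver of nearly optimal cost, even when the field lines are closed or chaotic. The discretization uses continuous tensor-product elements of degree $p$ on a uniform Cartesian mesh, with $N$ unknowns and periodic or Dirichlet conditions in each direction. The field is fixed, smooth and nowhere zero. Each field line that never leaves the domain must avoid the boundary and be transversal, at some point, to all mesh planes. For every $\delta>0$ and $\epsilon\in(0,1]$, we show that relative accuracy $\eta$ is reached in $\cO(N^{1+\delta}\log(2/(\epsilon\eta)))$ exact arithmetic operations, setup included. This holds for every $p$ in two dimensions and for $p\le5$ in three; for larger $p$ the exponent stays below $4/3$. The solver has two coarse spaces. One consists of the modes that local Fourier analysis identifies on each Schwarz block, and the other lives on cross-sections of the field.
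\end{abstract}

\section{Introduction}

This paper concerns the cost of solving finite element discretizations of the anisotropic diffusion problem
\begin{equation}\label{eq:pde}
-\nabla\cdot\big[(bb^\top+\epsilon I)\nabla u\big]+\sigma u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\end{equation}
Here $b$ is a vector field and $\epsilon\in(0,1]$ is the anisotropy ratio. The coefficient $\sigma$ is zero for a steady problem and is the inverse time step for an implicit one. The motivating application is heat conduction in magnetically confined plasmas, where several difficulties occur together. The problem is three-dimensional, $\epsilon$ can be $10^{-10}$ or less, and high-order elements are used to limit numerical diffusion across the field. Moreover, field lines are trapped: they close up, fill surfaces or wander chaotically without reaching the boundary.

Krzysik, Southworth and Philip \cite{KSP} asked whether overlapping Schwarz smoothing on local blocks makes geometric multigrid robust for such problems. Using local Fourier analysis (LFA) and experiments in two dimensions, they found that it does not: for grid-aligned anisotropy the block width has to grow like $\epsilon^{-1/2}$. The obstacle is error that varies slowly along $b$ and oscillates across it, which neither a local smoother nor a standard coarse grid reduces. They describe the efficient solution of \eqref{eq:pde} at realistic anisotropy, by any method, as largely open.

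The classical remedies come with proofs in special situations. Line smoothing gives uniformly convergent V-cycles for grid-aligned anisotropy \cite{BZ}. For a constant non-aligned direction and linear elements in the plane, smoothing on strips gives a uniformly convergent two-level method \cite{YXZ}. Polynomially accelerated multilevel methods are robust for planar linear elements with coefficients that are constant on the coarsest cells \cite{AP}. For a curved field in three dimensions there are the general bounds: $\cO(N^2)$ operations for nested dissection \cite{George}, and $\cO(N\epsilon^{-1/2})$ per digit for conjugate gradients (CG) with an optimal isotropic preconditioner.

Several recent methods target the plasma problem directly. The transport-based solver of \cite{Wimmer} is designed for open field lines, and a preconditioner for high-order discontinuous elements is developed in \cite{Green}. Coarse spaces built from local eigenproblems have proved effective at extreme anisotropy \cite{VWS,SAWT}, and \cite{KSA} bounds the two-level convergence factor of the method in \cite{SAWT} when the coarse problem is solved exactly. To our knowledge, no bound on total work that is close to linear in $N$ and robust in $\epsilon$ has been published for high-order elements and trapped field lines in three dimensions.

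We prove such a bound for continuous tensor-product elements of degree $p$ on a uniform mesh of a box with periodic or Dirichlet sides. The field is fixed, smooth and nowhere zero. Its trapped lines must avoid the boundary and must not be aligned with the mesh, in the sense of Assumption~\ref{ass}; their dynamics are otherwise unrestricted. Theorem~\ref{thm:main} shows that, in exact arithmetic, relative accuracy $\eta$ costs $\cO(N^{1+\delta}\log(2/(\epsilon\eta)))$ operations for any $\delta>0$. This covers all $p$ in two dimensions and $p\le5$ in three. The Schwarz blocks have diameter $\cO(h^{1/2})$ on a mesh of size $h$, whatever the value of $\epsilon$. There is no conflict with \cite{KSP}, because the robustness comes from the coarse spaces.

The first coarse space uses LFA as part of the algorithm: on each block we keep the Fourier modes at which the frozen symbol is small. These make up a fraction of about $h^{1/2}$ of all modes, and about $h^{-1/2}$ Chebyshev steps solve the resulting coarse problem, so the two factors cancel. This handles error that varies along field lines over distances of order one. The second coarse space handles what remains, using the numerical diffusion of the discretization, which is the source of locking \cite{BS}. Numerical diffusion forces the remaining error to be smooth across the field on the scale $h^{p/(p+1)}$. It also limits the number of badly conditioned modes, regardless of the field-line dynamics.

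A number of ingredients are borrowed. The closest precedent for the first coarse space is the work of Chaumont-Frelet, Dolean and Ingremeau \cite{CDI}. They approximate Helmholtz solutions by coherent states near the characteristic set, save half a dimension, and show that the resulting matrices are essentially sparse. Modulated coarse functions also appear in wave-ray multigrid \cite{BL}. Our windowed Fourier frames are those of \cite{DGM}, and polynomial iteration on a coarse level follows \cite{AV}. Coupling cross-sections by field-line tracing is an established discretization technique \cite{HO,Muir}; here it preconditions a standard Galerkin matrix.

Section~\ref{sec:prelim} describes the model problem. Section~\ref{sec:lfa} introduces the smoother and the first coarse space. Section~\ref{sec:trapped} introduces the second coarse space and states the main theorem, and Section~\ref{sec:con} concludes. The proofs for Sections~\ref{sec:lfa} and~\ref{sec:trapped} are given in Appendices~\ref{app:A} and~\ref{app:B}.

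\section{Preliminaries}\label{sec:prelim}

\subsection{Model problem}

Let $d\in\{2,3\}$ and $\TT^d=(\RR/\ZZ)^d$. The domain is $\Omega=I_1\times\dots\times I_d\subset\TT^d$, where $I_i=\RR/\ZZ$ in a periodic direction and $I_i=(0,\frac12)$ in a Dirichlet direction. The field $b\in C^\infty(\TT^d;\RR^d)$ has no zero in $\overline\Omega$. It need not have unit length.

Divide $\TT^d$ into cubic cells of side $h=1/n$, with $n$ a power of two. Let $\QQ_p$ be the polynomials of degree at most $p\ge1$ in each variable. The space $V_h$ consists of the continuous complex-valued functions on $\TT^d$ that lie in $\QQ_p$ on each cell and vanish outside $\Omega$. The nodes are the points of $(h/p)\ZZ^d$, and the $N$ nodes in $\Omega$ are called free. We identify $u\in V_h$ with its vector of free nodal values. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for $L^2$ and operator norms. The stiffness matrix $A$ is scaled so that
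\begin{equation}\label{eq:a}
u^*Au=h^{2-d}a(u),\qquad a(u)=\|b\cdot\nabla u\|^2+\epsilon\|\nabla u\|^2+\sigma\|u\|^2 .
\end{equation}
We take $0\le\sigma\le h^{-2}$, since for larger $\sigma$ the condition number is bounded. If all directions are periodic we also require $\sigma\ge\epsilon$, so that $A$ is definite.

The constants in $\lesssim$, $\asymp$ and $\cO(\cdot)$ may depend on $\Omega$, $b$, $p$ and a fixed exponent $\delta>0$. They never depend on $h$, $\epsilon$ or $\sigma$. Hermitian matrices are compared as quadratic forms. All estimates are for $h$ below a threshold with the same dependence; above it, $N$ is bounded. Scaling, the inverse inequality and the Poincar\'e inequality give
\begin{equation}\label{eq:basic}
N\asymp h^{-d},\qquad |u|^2\asymp h^{-d}\|u\|^2,\qquad \epsilon\|u\|_{H^1}^2\lesssim a(u),\qquad \epsilon h^2I\lesssim A\lesssim I .
\end{equation}

Cost means the number of exact arithmetic operations. The matrix $A$ is given. Elementary functions, the field $b$, finitely many fixed cutoff functions, and their first derivatives can be evaluated at unit cost. Data that depend only on $(\Omega,b,p,\delta)$, such as damping constants and the flow boxes of Section~\ref{sec:boxes}, are part of the algorithm.

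\subsection{Field lines}

Let $\Phi_t$ be the flow of $b$. The trapped set is the compact set
\[
\cK=\{x:\ \Phi_t(x)\in\overline\Omega\ \text{for all }t\in\RR\}.
\]

\begin{assumption}[Non-alignment]\label{ass}
The set $\cK$ is contained in $\Omega$, and every field line in $\cK$ passes through a point at which no component of $b$ vanishes.
\end{assumption}

One such point per trapped line is enough, so $b$ may be tangent to the mesh on large sets. If $b$ is real analytic, then along a field line each component either vanishes identically or has isolated zeros. The second condition then says just that no trapped line lies in a plane $x_i=\mathrm{const}$.

The assumption allows any Hamiltonian return map. Given $\psi\in C^\infty(\TT^3)$, take integers $c_1,c_2>\max|\nabla\psi|$ and set $b=(c_1+\partial_2\psi,\ c_2-\partial_1\psi,\ 1)$, with the derivatives evaluated at $(x_1-c_1x_3,\,x_2-c_2x_3,\,x_3)$. Assumption~\ref{ass} holds on $\Omega=\TT^3$, and the return map to $x_3=0$ is the time-one map of the Hamiltonian $\psi$. This map may have invariant circles, islands and chaotic regions. For $\psi=0$ every field line is closed.

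\subsection{Auxiliary spaces and polynomial iterations}

We use the auxiliary space lemma in the following form; see \cite{Xu}. As usual $\|u\|_A^2=u^*Au$.

\begin{lemma}\label{lem:aux}
Let $A,E_1,E_2$ be Hermitian positive definite, and suppose that $\|P_ic\|_A^2\le C_1\|c\|_{E_i}^2$ for all $c$ and $i=1,2$. Suppose also that every $u$ can be written as $P_1c_1+P_2c_2$ with $\sum_i\|c_i\|_{E_i}^2\le C_0\|u\|_A^2$. Then $B=\sum_iP_iE_i^{-1}P_i^*$ satisfies $C_0^{-1}A^{-1}\le B\le2C_1A^{-1}$.
\end{lemma}

\begin{proof}
The first hypothesis is equivalent to $P_iE_i^{-1}P_i^*\le C_1A^{-1}$. For the lower bound, decompose $u=A^{-1}r$. Then $r^*u=\sum_ir^*P_ic_i\le(r^*Br)^{1/2}(C_0r^*u)^{1/2}$.
\end{proof}

We also use two standard facts about Hermitian positive definite matrices $E$ and $D$.
\begin{enumerate}
\item[(F1)] If $\alpha D\le E\le\beta D$, then $\cO(\sqrt{\beta/\alpha})$ Chebyshev steps preconditioned by $D^{-1}$ define a Hermitian matrix between $\frac12E^{-1}$ and $\frac32E^{-1}$.
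\item[(F2)] If $E\ge\frac12D$ and at most $k$ eigenvalues of $D^{-1}E$ exceed $\kappa\ge1$, then preconditioned CG reduces the $E$-norm of the error by a factor $\eta$ in $k+\cO(\sqrt\kappa\log(2/\eta))$ steps \cite{AL}.
\end{enumerate}
For (F2), multiply the Chebyshev polynomial for $[\frac12,\kappa]$ by $1-x/\lambda$ for each eigenvalue $\lambda>\kappa$.

\section{An LFA-selected coarse space for the shifted problem}\label{sec:lfa}

In this section we precondition
\[
A_1=A+h^2I,
\]
which corresponds to the energy $a(u)+\|u\|^2$. Assumption~\ref{ass} is not needed here.

\subsection{LFA symbol}

We work in mesh units $y=x/h$ and assign the node $y$ to the cell $k=\lfloor y\rfloor\in\ZZ_n^d$. A finite element function is then a sequence of vectors $u_k\in\CC^{p^d}$. Freezing $b$ at a point $x$ gives a translation-invariant matrix. Its Hermitian $p^d\times p^d$ symbol is defined by
\begin{equation}\label{eq:symbol}
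v^*\wh A(x,\omega)v=\int_{(0,1)^d}\Big(|b(x)\cdot\nabla\varphi|^2+\epsilon|\nabla\varphi|^2+\sigma h^2|\varphi|^2\Big)\,dy,
\end{equation}
where $\varphi$ is the finite element function on $\RR^d$ with $\varphi_k=e^{\ii\omega\cdot k}v$.

\subsection{Overlapping Schwarz smoother}

Let $\ell$ be the power of two with $n/2\le\ell^2\le n$, and put $L=4\ell$. Thus $\ell^{-2}\asymp h$. Fix a real $\chi\in C_c^\infty((-1,1))$ with $\sum_{j\in\ZZ}\chi(t-j)^2=1$. For $j\in\ZZ_{n/\ell}^d$ define the block $S_j$, its center $x_j$ and its cutoff $\chi_j$, periodically, by
\[
S_j=\ell j+\{-2\ell,\dots,2\ell-1\}^d,\qquad x_j=h\ell j,\qquad \chi_j(k)=\prod_i\chi(k_i/\ell-j_i).
\]
The value of $\chi_j$ at a node is its value at the cell to which the node is assigned.

The smoother is built from windows $w_\iota$, which are functions on the nodes, and shifts $\mu_\iota$. If $\chi_j$ vanishes at all nodes that are not free, it gives one \emph{interior} window, with $w_\iota=\chi_j$ and $\mu_\iota=h$.

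Every other $\chi_j$ is subdivided dyadically toward the boundary. For $s\in\ZZ$ let $t_s=n2^{-|s|}$ and
\[
\psi_s(t)=\chi\Big(\log_2\frac{t}{n/2-t}-s\Big)\quad\text{for }0<t<n/2,
\]
with $\psi_s=0$ on the rest of $\RR/n\ZZ$. Then $|\psi_s'|\lesssim1/t_s$, and points of $\supp\psi_s$ have distance $\asymp t_s$ from $\{0,n/2\}$. The \emph{boundary} windows and their shifts are
\[
w_\iota=\chi_j\prod_i\psi_{s_i}(y_i),\qquad \mu_\iota=h+\sum_i\big(b_i(x_j)^2+\epsilon\big)t_{s_i}^{-2},
\]
where $i$ runs over the Dirichlet directions. Windows that vanish at all nodes are discarded. This leaves $\cO((n/\ell)^{d-1}\log^dn)$ boundary windows, all with $t_{s_i}\gtrsim1$.

The sum $\sum_\iota w_\iota^2$ equals one at free nodes and zero at all others. Let $w_\iota u$ denote the nodewise product, and let $j$ denote the block of $\iota$. For $\omega\in(2\pi/L)\ZZ_L^d$ define
\[
(Tu)_{\iota,\omega}=L^{-d/2}\sum_ke^{-\ii\omega\cdot k}(w_\iota u)_k,\qquad D_{\iota,\omega}=\wh A(x_j,\omega)+\mu_\iota I,
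\]
and let $D$ be block diagonal with these blocks. By Parseval's identity, $T^*T=I$ on $V_h$. The smoother is $T^*D^{-1}T$. It is a weighted additive Schwarz method whose local problems are frozen, shifted and periodic, and it costs $\cO(N\log N)$ operations by the fast Fourier transform (FFT).

\subsection{Coarse space and theoretical results}

Fix a positive integer $\nu$ and put $R=\ell^{1/\nu}$. The coarse modes are
\[
\cC=\big\{(\iota,\omega):\ \iota\text{ is a boundary window, or }\lambda_{\min}\wh A(x_j,\omega)\le R^2/\ell^2\big\}.
\]
Let $T_\cC$ and $D_\cC$ be the restrictions of $T$ and $D$ to these indices. The coarse matrix is
\[
A_\cC=T_\cC A_1T_\cC^*+hD_\cC .
\]
The second term compensates for the linear dependence of the windowed modes.

\begin{theorem}[Shifted problem]\label{thm:shift}
Consider the model problem with any $p\ge1$. Let $\delta>0$, and let $\nu$ be sufficiently large in terms of $\delta$. Then:
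\begin{enumerate}
\item $T^*D^{-1}T+T_\cC^*A_\cC^{-1}T_\cC\asymp A_1^{-1}$.
\item $\#\cC\lesssim N^{1+\delta}h^{1/2}$, and $hD_\cC\le A_\cC\lesssim D_\cC$.
\item There is a Hermitian matrix $B_1\asymp A_1^{-1}$ that can be set up and applied in $\cO(N^{1+\delta})$ operations.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

Two constraints determine the block width. Freezing $b$ on a block perturbs the energy by $(h\ell)^2$, and cutting off costs $\ell^{-2}$. For the first to be no larger than the second we need $\ell\lesssim h^{-1/2}$. On the other hand, the coarse problem has about $N/\ell$ unknowns and needs about $1/(h\ell)$ steps, so linear cost requires $\ell\gtrsim h^{-1/2}$.

\begin{corollary}[Short time steps or open field lines]\label{cor:open}
If $\sigma\ge1$ or $\cK=\emptyset$, then $B_1\asymp A^{-1}$ for every $p\ge1$ and $\epsilon\in(0,1]$.
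\end{corollary}

\begin{proof}
In both cases $\|u\|^2\lesssim a(u)$; for $\cK=\emptyset$ this is Lemma~\ref{lem:poincare}. Hence $A\asymp A_1$.
\end{proof}

\section{A coarse space for trapped field lines}\label{sec:trapped}

When field lines are trapped and $\sigma$ is small, $A$ can be much smaller than $A_1$ on functions that are nearly constant along $b$. We represent these functions on cross-sections. Assumption~\ref{ass} holds throughout this section.

\subsection{Flow boxes and the cross-section problem}\label{sec:boxes}

Given $x\in\cK$, choose a time $t_x$ such that no component of $b$ vanishes at $x'=\Phi_{t_x}(x)$. Choose an open axis-parallel cube $Q$ centered at $x'$ such that no component of $b$ vanishes on $\overline Q$. Let $Q'$ be the concentric cube of half the side.

Since $b_d(x')\ne0$, the map $\Psi(t,z)=\Phi_t(z,x_d')$ is a diffeomorphism near $t=0$, $z=(x_1',\dots,x_{d-1}')$. Choose $\tau>0$ and an open cube $\Sigma\subset\TT^{d-1}$ around this $z$ such that $\Psi$ maps a neighborhood of $[-\tau,\tau]\times\overline\Sigma$ diffeomorphically into $Q'$. Define a flow box $U\ni x$ and a field-line label $\pi:U\to\Sigma$ by
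\[
U=\Phi_{-t_x}\big(\Psi((-\tau,\tau)\times\Sigma)\big),\qquad \pi\big(\Phi_{-t_x}(\Psi(t,z))\big)=z .
\]
Then $b\cdot\nabla\pi=0$. After shrinking $\tau$ and $\Sigma$ we have $U\subset\Omega$.

Cover $\cK$ by finitely many boxes $U_1,\dots,U_J$, and attach the subscript $\alpha$ to the data of $U_\alpha$. Choose real $\zeta_\alpha\in C_c^\infty(U_\alpha)$ whose sum is one near $\cK$, and put $\zeta_0=1-\sum_{\alpha\ge1}\zeta_\alpha$. For a $J$-tuple $g=(g_\alpha)$ of functions on $\TT^{d-1}$ define
\begin{equation}\label{eq:W}
Wg=\sum_{\alpha=1}^J\zeta_\alpha\,(g_\alpha\circ\pi_\alpha),\qquad\text{so that}\qquad b\cdot\nabla Wg=\sum_{\alpha=1}^J(b\cdot\nabla\zeta_\alpha)\,(g_\alpha\circ\pi_\alpha).
\end{equation}
None of this depends on $h$, $\epsilon$ or $\sigma$, and field lines are followed only for bounded times.

The second coarse space consists of $J$-tuples $f$ of trigonometric polynomials with frequencies $\xi\in\ZZ^{d-1}$ satisfying
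\[
|\xi|_\infty\le n_\Sigma:=\lceil h^{-p/(p+1)}\rceil .
\]
We identify $f$ with its Fourier coefficients. Let $I_h$ be nodal interpolation. The prolongation $P$ and the coarse matrix $E$ are defined by
\[
Pf=I_hWf,\qquad f^*Ef=\|b\cdot\nabla Wf\|^2+f^*\Lambda f,
\]
where $\Lambda$ is diagonal with entries
\begin{equation}\label{eq:Lambda}
\Lambda(\xi)=\sigma+\epsilon(1+|\xi|^2)+h^{2p}(1+|\xi|^2)^{p+1}.
\end{equation}
The last term represents the numerical diffusion of the finite element space.

\subsection{Theoretical results}

The results below are proved in Appendix~\ref{app:B}. The first shows that the cross-section problem supplies what the shifted solve misses.

\begin{theorem}[Spectral equivalence]\label{thm:equiv}
If Assumption~\ref{ass} holds and $\epsilon\ge h^{2p}$, then
\[
A_1^{-1}+h^{d-2}PE^{-1}P^*\asymp A^{-1}.
\]
\end{theorem}

The second shows that lowering $\epsilon$ below $h^{2p}$ affects only a bounded number of modes, up to constants.

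\begin{theorem}[Numerical diffusion]\label{thm:lock}
Under Assumption~\ref{ass} there is a power of two $n_0$, independent of $h$, such that
\[
h^p\|u\|_{H^1}\lesssim\|b\cdot\nabla u\|+h^p\|\Pi u\|\qquad\text{for all }u\in V_h .
\]
Here $\Pi$ is the $L^2$ projection onto piecewise constants on the mesh of size $1/n_0$.
\end{theorem}

Together with Theorem~\ref{thm:shift}, these lead to our main result.

\begin{theorem}[Total cost]\label{thm:main}
Consider the model problem under Assumption~\ref{ass}, with $p\ge1$ and $\delta>0$. For every $\epsilon\in(0,1]$, $\eta\in(0,1)$ and right-hand side $r$, a vector $u$ with $\|u-A^{-1}r\|_A\le\eta\|A^{-1}r\|_A$ can be computed in
\[
\cO\Big(N^{\theta+\delta}\log\frac{2}{\epsilon\eta}\Big)
\]
exact arithmetic operations, including all setup. Here $\theta=1$ if $d=2$, or $p\le5$, or $\epsilon\ge h^3$. In the remaining case
\[
\theta=\frac{2p}{3}\Big(\frac1{p+1}+\frac1{p+3}\Big)<\frac43 .
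\]
\end{theorem}

If $\epsilon$ is at least a fixed power of $h$, then $\log(1/\epsilon)$ is absorbed by $N^\delta$ and the bound is uniform in $\epsilon$. Beyond degree five the exponent grows slowly: $\theta=64/63$ for $p=6$, and $\theta<1.08$ for $p=8$.

The threshold at degree five comes from the cross-section problem. In three dimensions it has $\cO(h^{-2p/(p+1)})$ unknowns, and CG preconditioned by $\Lambda^{-1}$ needs $\cO(h^{-2p/(p+3)})$ steps. The product is $\cO(h^{-3})$ exactly when $p\le5$. This step count relies on the removal of outlying eigenvalues in (F2), which rounding errors can delay. Up to degree three it can be avoided.

\begin{corollary}[Linear preconditioner]\label{cor:linear}
If Assumption~\ref{ass} holds, $p\le3$ and $\epsilon\ge h^{2p}$, then there is a Hermitian matrix $B\asymp A^{-1}$ that can be set up and applied in $\cO(N^{1+\delta})$ operations, with no inner CG iteration.
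\end{corollary}

\begin{remark}[Mapped meshes]
Suppose that the physical domain and mesh are the images of $\Omega$ and its mesh under a fixed smooth diffeomorphism of $\overline\Omega$, as for a solid torus of rectangular cross-section. The pulled-back energy is uniformly equivalent to \eqref{eq:a}, with $b$ the pulled-back field. If that field satisfies Assumption~\ref{ass}, the solver is therefore a uniform preconditioner for the mapped problem.
\end{remark}

\section{Conclusions}\label{sec:con}

A local overlapping Schwarz smoother can be completed to a solver of almost linear cost for anisotropic diffusion with closed or chaotic field lines. We proved this for tensor-product elements on uniform meshes and smooth fields satisfying Assumption~\ref{ass}, for every degree in two dimensions and up to degree five in three. The blocks do not grow with the anisotropy, and no line or plane smoothing is used.

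The result is an asymptotic operation count. We have not tracked the dependence of the constants on $b$, $p$ and $\delta$, analyzed rounding errors, or run numerical experiments. Assumption~\ref{ass} excludes some configurations of practical interest, including a trapped line that grazes the wall and a magnetic axis that follows a mesh direction. Future work could address these cases, unstructured meshes, and almost linear cost for all $\epsilon$ at degrees above five in three dimensions.

\appendix

\section{Derivations for the shifted problem}\label{app:A}

\subsection{Problem formulation}

This appendix uses mesh units. Let $\mathcal H=L^2((0,1)^d;\CC^{d+2})$. For a finite element function $u$ on the whole torus, let $(Gu)_k\in\mathcal H$ be the restriction to cell $k$ of
\[
\big(b(hy)\cdot\nabla u,\ \epsilon^{1/2}\nabla u,\ \sigma^{1/2}hu\big).
\]
For $u\in V_h$ we have $u^*Au=|Gu|^2:=\sum_k\|(Gu)_k\|^2$. Moreover,
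\[
(Gu)_k=\sum_{r\in\{0,1\}^d}g_r(hk)\,u_{k+r},
\]
where the maps $g_r(x):\CC^{p^d}\to\mathcal H$ and all their $x$-derivatives are bounded uniformly in $h$, $\epsilon$ and $\sigma$.

Freezing $b$ at $x$ gives coefficients $g_r^0(x)=g_r(x)+\cO(h)$ with the same bounds. Let $G_j$ be the operator frozen at $x_j$. For $\lambda=(j,\omega)$ put
\[
\wh G_\lambda=\sum_rg_r^0(x_j)e^{\ii\omega\cdot r},\qquad\text{so that}\qquad \wh A(x_j,\omega)=\wh G_\lambda^*\wh G_\lambda .
\]
Let $\gamma_\lambda$ be the smallest singular value of $\wh G_\lambda$.

We use the following decay estimate twice. Suppose that $F$ is an operator-valued function on $\ZZ_n^d$, supported in $\cO(\ell^d)$ cells, whose differences of every order $m\ge0$ are $\cO(\ell^{-m})$. Summation by parts gives
\begin{equation}\label{eq:decay}
\Big\|L^{-d}\sum_ke^{\ii(\omega'-\omega)\cdot k}F(k)\Big\|\lesssim(1+\ell|\omega-\omega'|)^{-m}\qquad\text{for every fixed }m,
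\end{equation}
where $|\omega-\omega'|$ is the distance modulo $2\pi\ZZ^d$.

\subsection{Auxiliary theoretical results}

\begin{lemma}[Local energies]\label{lem:frame}
For all coefficient vectors $c$ and all $u\in V_h$,
\[
\|T^*c\|_{A_1}^2\lesssim\|c\|_D^2,\qquad \|Tu\|_D^2\lesssim|Gu|^2+h|u|^2 .
\]
\end{lemma}

\begin{proof}
Let $Y_\iota\subset S_j$ be the set of cells whose closure contains a node with $w_\iota\ne0$. Each cell lies in $\cO(1)$ of these sets. Write $\|v\|_k$ for the $L^2$ norm on cell $k$. We claim that, for every finite element function $v$ and $k\in Y_\iota$,
\begin{equation}\label{eq:cell}
\|(Gv-G_jv)_k\|\lesssim h^{1/2}\|v\|_k,\qquad \|(G_j(w_\iota v))_k\|\lesssim\|(G_jv)_k\|+\mu_\iota^{1/2}\|v\|_k .
\end{equation}
The first bound follows from $|b(hy)-b(x_j)|\lesssim h\ell\le h^{1/2}$ and the inverse inequality.

For the second, nodewise multiplication by $w_\iota$ acts on $\QQ_p$ on the cell as a tensor product $X=X_1\otimes\dots\otimes X_d$ of bounded operators. Each $X_i$ differs from a scalar by $\cO(\ell^{-1}+t_{s_i}^{-1})$, where the second term is present only for a boundary window and a Dirichlet direction. The derivative $\partial_i$ maps $\QQ_p$ to itself and commutes with the other factors. Hence $\|[\partial_i,X]\|\lesssim\ell^{-1}+t_{s_i}^{-1}$. For a constant vector $\beta$,
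\[
\beta\cdot\nabla(Xv)=X(\beta\cdot\nabla v)+\sum_i\beta_i[\partial_i,X]v .
\]
Taking $\beta=b(x_j)$ and $\beta=\epsilon^{1/2}e_i$ bounds the derivative components of $G_j(w_\iota v)$. The last component commutes with $X$. This proves \eqref{eq:cell}.

Now $T^*c=\sum_\iota w_\iota v_\iota$, where $v_\iota$ is the $L$-periodic function with discrete Fourier coefficients $c_{\iota,\omega}$. Bounded overlap, \eqref{eq:cell}, $\mu_\iota\ge h$ and Parseval's identity give
\[
\|T^*c\|_{A_1}^2\lesssim\sum_\iota\sum_{k\in S_j}\big(\|(G_jv_\iota)_k\|^2+\mu_\iota\|v_\iota\|_k^2\big)\lesssim\|c\|_D^2 .
\]
Since $w_\iota u$ vanishes near the edge of $S_j$, the same tools give
\begin{equation}\label{eq:Tu}
\|Tu\|_D^2=\sum_\iota\big(|G_j(w_\iota u)|^2+\mu_\iota|w_\iota u|^2\big)\lesssim|Gu|^2+\sum_\iota\sum_{k\in Y_\iota}\mu_\iota\|u\|_k^2 .
\end{equation}

It remains to bound the boundary shifts, for which we use a Hardy inequality. Let $i$ be a Dirichlet direction, and let $\varrho$ be $1+y_i$ or $1+n/2-y_i$. Let $\beta(y)$ be $b(hy)$ or $\epsilon^{1/2}e_i$. The divergence of $\beta\beta_i|u|^2/\varrho$ has integral zero over $\Omega/h$, and $|\nabla\cdot(\beta\beta_i)|\lesssim h$. Therefore
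\[
\int\frac{\beta_i^2|u|^2}{\varrho^2}\le2\int\frac{|\beta_iu|}{\varrho}|\beta\cdot\nabla u|+Ch\int|u|^2,
\qquad\text{and so}\qquad
\int\frac{\beta_i^2|u|^2}{\varrho^2}\lesssim|Gu|^2+h|u|^2 .
\]
On the cells of $Y_\iota$, the smaller of the two choices of $\varrho$ is $\lesssim t_{s_i}$, and $b_i(x_j)^2\lesssim b_i(hy)^2+h$. The last sum in \eqref{eq:Tu} is thus $\lesssim|Gu|^2+h|u|^2$.
\end{proof}

For the modes outside $\cC$, the term $h|u|^2$ in Lemma~\ref{lem:frame} improves by a factor $h$.

\begin{lemma}[Modes left to the smoother]\label{lem:elliptic}
Let $u\in V_h$, and let $c^{\rm f}$ be $Tu$ with its entries in $\cC$ set to zero. Then $\|c^{\rm f}\|_D^2\lesssim|Gu|^2+h^2|u|^2$.
\end{lemma}

\begin{proof}
Let $T_0$ be defined like $T$, but with the windows $\chi_j$ for all $j$ and no subdivision. It acts on $\CC^{p^d}$-valued and on $\mathcal H$-valued sequences over $\ZZ_n^d$, and $T_0^*T_0=I$. Put $c=T_0u$, which agrees with $Tu$ on interior windows. Shifting the summation index gives, for $\lambda=(j,\omega)$,
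\begin{gather*}
(T_0Gu)_\lambda-\wh G_\lambda c_\lambda=L^{-d/2}\sum_ke^{-\ii\omega\cdot k}F_\lambda(k)u_k,\\
F_\lambda(k)=\sum_re^{\ii\omega\cdot r}\big[\chi_j(k-r)g_r(h(k-r))-\chi_j(k)g_r^0(x_j)\big].
\end{gather*}
Both $\chi_j(k-r)-\chi_j(k)$ and $g_r(h(k-r))-g_r^0(x_j)$ have $m$th differences $\cO(\ell^{-1-m})$ on $S_j$ for all $m\ge0$, because $h\le\ell^{-2}$. So does $F_\lambda$. Substitute $u=T_0^*c$ and apply \eqref{eq:decay} to $\ell F_\lambda\chi_{j'}$. This yields
\begin{equation}\label{eq:Z}
(T_0Gu)_\lambda=\wh G_\lambda c_\lambda+\sum_{\lambda'}Z_{\lambda\lambda'}c_{\lambda'},\qquad \|Z_{\lambda\lambda'}\|\lesssim\ell^{-1}(1+\ell|\omega-\omega'|)^{-m},
\end{equation}
for every fixed $m$, with $Z_{\lambda\lambda'}=0$ unless $|j-j'|_\infty\le2$.

For such pairs, the Lipschitz continuity of the symbol gives $\ell|\gamma_\lambda-\gamma_{\lambda'}|\lesssim1+\ell|\omega-\omega'|$. The weights
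\[
\Theta_\lambda=\min\{1,(1+\ell\gamma_\lambda)/R\}^\nu
\]
therefore satisfy $\Theta_\lambda\lesssim(1+\ell|\omega-\omega'|)^\nu\,\Theta_{\lambda'}$, with a constant independent of $R$. Multiply \eqref{eq:Z} by $\Theta_\lambda\le1$ and apply the Schur test with $m=\nu+d+1$. For a constant $C_\nu$ we obtain
\[
|\Theta\wh Gc|\le|Gu|+C_\nu\ell^{-1}|\Theta c| .
\]
If $\ell\gamma_\lambda\ge2C_\nu$, then $C_\nu\ell^{-1}|c_\lambda|\le\frac12\|\wh G_\lambda c_\lambda\|$, and these terms are absorbed on the left. For all other $\lambda$ we have $\Theta_\lambda\lesssim R^{-\nu}=\ell^{-1}$. Hence
\[
|\Theta\wh Gc|\lesssim|Gu|+\ell^{-2}|u|\lesssim|Gu|+h|u| .
\]
Outside $\cC$ the window is interior and $\gamma_\lambda>R/\ell\ge h^{1/2}$. There $\Theta_\lambda=1$ and $D_\lambda\le2\wh G_\lambda^*\wh G_\lambda$, which gives the claim.
\end{proof}

\begin{lemma}[Number of coarse modes]\label{lem:count}
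$\#\cC\lesssim(R+\log^dn)N/\ell$.
\end{lemma}

\begin{proof}
The boundary windows contribute $\cO(n^{d-1}\ell\log^dn)=\cO((N/\ell)\log^dn)$ indices. For an interior window we have $x_j\in\Omega$, so $|b(x_j)|\gtrsim1$. Expand the function in \eqref{eq:symbol} as
\[
\varphi(y)=\sum_{\xi\in\omega+2\pi\ZZ^d}\wh\varphi_\xi e^{\ii\xi\cdot y}.
\]
Then $\sum|\wh\varphi_\xi|^2\asymp|v|^2$, and the inverse inequality reads $\sum|\xi|^2|\wh\varphi_\xi|^2\le C\sum|\wh\varphi_\xi|^2$. At least half of $\sum|\wh\varphi_\xi|^2$ thus comes from $|\xi|^2\le2C$. Since $v^*\wh A(x_j,\omega)v\ge\sum|b(x_j)\cdot\xi|^2|\wh\varphi_\xi|^2$, it follows that
\[
\gamma_{(j,\omega)}\gtrsim\min\big\{|b(x_j)\cdot\xi|:\ \xi\in\omega+2\pi\ZZ^d,\ |\xi|^2\le2C\big\}.
\]
Each coarse frequency is therefore congruent to a point of $(2\pi/L)\ZZ^d$ that lies in a fixed ball and in a slab of width $\cO(R/\ell)$. There are $\cO(R\ell^{d-1})$ such points, and there are $\cO(N/\ell^d)$ interior windows.
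\end{proof}

\begin{lemma}[Applying the coarse matrix]\label{lem:sparse}
There is a Hermitian $\wt A_\cC$ with $\frac12A_\cC\le\wt A_\cC\le\frac32A_\cC$. Up to powers of $\log n$, it can be set up in $\cO(NR^{d+1})$ operations and applied in $\cO(NR^{d+1}/\ell)$.
\end{lemma}

\begin{proof}
Membership in $\cC$ is a definiteness test for a matrix of fixed size. Partition $T_\cC A_1T_\cC^*$ by pairs of windows. A block vanishes unless $|j-j'|_\infty\le2$.

If either window is a boundary window, we apply the block exactly, using two FFTs and one local product with $A_1$. There are $\cO((n/\ell)^{d-1}\log^{2d}n)$ such pairs, each costing $\cO(\ell^d\log\ell)$. This is within the stated bound.

For two interior windows, let $A_1(k,k')$ denote the $p^d\times p^d$ blocks of $G^*G+h^2I$. The entry at $(j,\omega),(j',\omega')$ is
\[
\sum_{r\in\{-1,0,1\}^d}e^{\ii\omega'\cdot r}\,L^{-d}\sum_ke^{\ii(\omega'-\omega)\cdot k}\chi_j(k)A_1(k,k+r)\chi_{j'}(k+r).
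\]
For fixed $(j,j',r)$, one FFT gives the inner sums for all $\omega'-\omega$. After $\cO(N\log N)$ operations, any entry is thus available at unit cost.

The block $A_1(k,k+r)$ is a smooth function of $hk$ with bounded derivatives, so \eqref{eq:decay} applies. Drop the entries with $\ell|\omega-\omega'|>R$. This preserves Hermitian symmetry and leaves $\cO(R^d)$ entries per row. By the Schur test it changes the matrix by $\cO(R^{d-m})$ in norm. With $m=d+5\nu$ the change is $\cO(\ell^{-5})$, which is at most $h^2/2$ for small $h$. Since $A_\cC\ge hD_\cC\ge h^2I$, the spectral bounds follow. Lemma~\ref{lem:count} gives the operation counts.
\end{proof}

\subsection{Main theoretical result}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
For statement 1, apply Lemma~\ref{lem:aux} to $A_1$ with the pairs $(T^*,D)$ and $(T_\cC^*,A_\cC)$. Its first hypothesis follows from Lemma~\ref{lem:frame} and the definition of $A_\cC$. For the second, write $u=T^*c^{\rm f}+T_\cC^*c^{\rm c}$ with $c^{\rm c}=T_\cC u$. Lemma~\ref{lem:elliptic} gives $\|c^{\rm f}\|_D\lesssim\|u\|_{A_1}$. By both parts of Lemma~\ref{lem:frame},
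\[
\|c^{\rm c}\|_{A_\cC}^2\le\|u-T^*c^{\rm f}\|_{A_1}^2+h\|Tu\|_D^2\lesssim\|u\|_{A_1}^2+h|Gu|^2+h^2|u|^2\lesssim\|u\|_{A_1}^2 .
\]
Statement 2 follows from Lemmas~\ref{lem:frame} and~\ref{lem:count}.

For statement 3, replace $A_\cC^{-1}$ in statement 1 by the Chebyshev approximation (F1) to $\wt A_\cC^{-1}$, preconditioned by $D_\cC^{-1}$. By statement 2 this takes $\cO(h^{-1/2})=\cO(\ell)$ steps. By Lemma~\ref{lem:sparse} the total cost is $\cO(NR^{d+1})$ up to logarithms, which is $\cO(N^{1+\delta})$ for large $\nu$.
\end{proof}

\section{Derivations for trapped field lines}\label{app:B}

\subsection{Problem formulation}

We return to physical units and suppose that Assumption~\ref{ass} holds. Put $q=p+1$ and
\[
e(u)^2=\|b\cdot\nabla u\|^2+h^{2p}\|u\|_{H^1}^2 .
\]
We write $e_S(u)$ when the norms are taken over a set $S$. In flow-box coordinates, \eqref{eq:W} gives
\begin{equation}\label{eq:Wbound}
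\|Wg\|_{H^s}\lesssim\|g\|_{H^s}\quad(s=0,1,q),\qquad \|b\cdot\nabla Wg\|\lesssim\|g\| .
\end{equation}
The function $Wg$ has compact support in $\Omega$, so $I_hWg\in V_h$. As $q\ge2>d/2$, the standard interpolation estimate yields
\begin{equation}\label{eq:interp}
\|Wg-I_hWg\|+h\|Wg-I_hWg\|_{H^1}\lesssim h^q\|g\|_{H^q}.
\end{equation}
We also use the Aronszajn--Smith inequality \cite{Smith}: on a fixed cube $Q'$,
\begin{equation}\label{eq:AS}
\|v\|_{H^q(Q')}\lesssim\|v\|_{L^2(Q')}+\sum_{i=1}^d\|\partial_i^qv\|_{L^2(Q')}\qquad\text{for all }v\in H^q(Q').
\end{equation}
Finally, define the averages along field lines
\[
(M_\alpha v)(z)=\frac1{2\tau_\alpha}\int_{-\tau_\alpha}^{\tau_\alpha}v(\Psi_\alpha(t,z))\,dt .
\]
They are bounded from $H^s(Q_\alpha')$ to $H^s(\Sigma_\alpha)$ for $s=0,1,q$.

\subsection{Auxiliary theoretical results}

\begin{lemma}[Poincar\'e inequalities along the field]\label{lem:poincare}
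For $u\in V_h$,
\[
\|u\|_{L^2(\supp\zeta_0)}+\sum_{\alpha=1}^J\|u-(M_\alpha u)\circ\pi_\alpha\|_{L^2(U_\alpha)}\lesssim\|b\cdot\nabla u\| .
\]
If $\cK=\emptyset$, we take $J=0$ and $\zeta_0=1$.
\end{lemma}

\begin{proof}
We have $u\circ\Phi_t-u=\int_0^t(b\cdot\nabla u)\circ\Phi_s\,ds$. The Jacobians of the flow are bounded above and below for bounded times, so for such times
\begin{equation}\label{eq:flow}
\|u\circ\Phi_t-u\|\lesssim\|b\cdot\nabla u\| .
\end{equation}
Every point outside $\cK$ has a neighborhood that some $\Phi_t$ maps outside $\overline\Omega$, where $u=0$. Finitely many such neighborhoods cover $\supp\zeta_0$, which proves the first bound. For $x\in U_\alpha$, the definition of $\pi_\alpha$ gives
\[
|u(x)-(M_\alpha u)(\pi_\alpha(x))|\le\frac1{2\tau_\alpha}\int_{-2\tau_\alpha}^{2\tau_\alpha}|u(x)-u(\Phi_{t_\alpha+s}(x))|\,ds .
\]
Taking $L^2$ norms and using \eqref{eq:flow} proves the second.
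\end{proof}

\begin{lemma}[Regularity from transversality]\label{lem:smooth}
For $u\in V_h$ there is $\wt u\in C^\infty(\TT^d)$ such that $\|\wt u\|_{H^s}\lesssim\|u\|_{H^s}$ for $s=0,1$, and
\[
h^{-1}\|u-\wt u\|_{L^2(Q_\alpha')}+h^p\|\wt u\|_{H^q(Q_\alpha')}\lesssim e(u)\qquad\text{for }\alpha=1,\dots,J .
\]
\end{lemma}

\begin{proof}
Let $K_+,K_-\subset Q_\alpha$ be cells with a common face normal to $e_i$, and let $u_\pm\in\QQ_p$ be the polynomials that equal $u$ on them. Their difference $v=u_+-u_-$ vanishes on the plane of the face. Let $\beta$ be the value of $b$ at the center of the face. It ranges over a compact set of vectors with $\beta_i\ne0$. For any such vector, $\beta\cdot\nabla v=0$ forces $v=0$. Compactness and scaling therefore give
\begin{equation}\label{eq:jump}
\|v\|_{L^2(K_+)}+h\|\nabla v\|_{L^2(K_+)}\lesssim h\|\beta\cdot\nabla v\|_{L^2(K_+)}.
\end{equation}
Let $\wh b$ be the Taylor polynomial of $b$ of degree $p-1$ at the same point. On the two cells, $|\wh b-\beta|\lesssim h$ and $|\wh b-b|\lesssim h^p$. For small $h$ we may replace $\beta$ by $\wh b$ in \eqref{eq:jump} and absorb the difference on the left. The function $\wh b\cdot\nabla u_-$ is a polynomial of bounded degree, so its norms on $K_+$ and $K_-$ are comparable. Thus
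\[
\|u_+-u_-\|_{L^2(K_+)}\lesssim h\|\wh b\cdot\nabla u\|_{L^2(K_+\cup K_-)}\lesssim h\,e_{K_+\cup K_-}(u).
\]

Now let $K$ be a cell meeting $Q_\alpha'$, and let $u_K$ be its polynomial. The union $K^*$ of the $3^d$ cells touching $K$ lies in $Q_\alpha$ for small $h$. Apply the last estimate along chains of at most $d$ faces, again comparing the norms of polynomials on neighboring cells. This gives
\[
\|u-u_K\|_{L^2(K^*)}\lesssim h\,e_{K^*}(u).
\]
Choose $\phi\in C_c^\infty((-1,1))$ with integral one and vanishing moments of orders $1,\dots,p$. Let $\wt u$ be the convolution of $u$ with $\prod_ih^{-1}\phi(x_i/h)$. This convolution is bounded in $L^2$ and $H^1$, and it reproduces $\QQ_p$. Also $\partial_i^q$ annihilates $\QQ_p$. Young's inequality applied to $u-u_K$ therefore yields
\[
\|u-\wt u\|_{L^2(K)}+h^q\sum_i\|\partial_i^q\wt u\|_{L^2(K)}\lesssim h\,e_{K^*}(u).
\]
Square, sum over $K$, and apply \eqref{eq:AS}.
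\end{proof}

The next lemma carries this regularity from the cubes $Q_\alpha'$ to the whole trapped set.

\begin{lemma}[Restriction to cross-sections]\label{lem:restrict}
For $u\in V_h$ there is a $J$-tuple $g$ of smooth functions on $\TT^{d-1}$ such that
\begin{gather}
\|g\|\lesssim\|u\|,\qquad \|g\|_{H^1}\lesssim\|u\|_{H^1},\qquad h^p\|g\|_{H^q}\lesssim e(u),\label{eq:g1}\\
\|u-Wg\|+\|b\cdot\nabla Wg\|\lesssim\|b\cdot\nabla u\|+h\,e(u).\label{eq:g2}
\end{gather}
\end{lemma}

\begin{proof}
Fix $\vartheta_\alpha\in C_c^\infty(\Sigma_\alpha)$ equal to one on $\pi_\alpha(\supp\zeta_\alpha)$, and put $g_\alpha=\vartheta_\alpha M_\alpha\wt u$. Lemma~\ref{lem:smooth} gives \eqref{eq:g1}. Set $v_0=u$, and $v_\alpha=u-g_\alpha\circ\pi_\alpha$ for $\alpha\ge1$. On $\supp\zeta_\alpha$,
\[
v_\alpha=\big[u-(M_\alpha u)\circ\pi_\alpha\big]+\big(M_\alpha(u-\wt u)\big)\circ\pi_\alpha .
\]
Lemmas~\ref{lem:poincare} and~\ref{lem:smooth} thus give $\|v_\alpha\|_{L^2(\supp\zeta_\alpha)}\lesssim\|b\cdot\nabla u\|+h\,e(u)$ for all $\alpha\ge0$. Since $\sum_{\alpha\ge0}\zeta_\alpha=1$, it follows from \eqref{eq:W} that
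\[
u-Wg=\sum_{\alpha\ge0}\zeta_\alpha v_\alpha,\qquad b\cdot\nabla Wg=-\sum_{\alpha\ge0}(b\cdot\nabla\zeta_\alpha)v_\alpha .
\]
This proves \eqref{eq:g2}.
\end{proof}

\begin{lemma}[Applying the cross-section operators]\label{lem:fast}
For every fixed $m$ there are a matrix $\wt P$ and a Hermitian matrix $\wt E$ with $\|\wt P-P\|+\|\wt E-E\|\le h^m$. Their setup, and products with $\wt P$ or $\wt P^*$, cost $\cO(N^{1+\delta})$ operations. A product with $\wt E$ costs $\cO(n_\Sigma^{d-1}N^\delta)$.
\end{lemma}

\begin{proof}
All dimensions and frequencies are bounded by powers of $1/h$. It is therefore enough to approximate each entry, weight and evaluation point within $\cO(h^{m'})$, for an arbitrary fixed $m'$.

We first recall how to evaluate a trigonometric polynomial of degree $n_\Sigma$ at $M$ arbitrary points \cite{AD}. Take a uniform grid with $\cO(n_\Sigma)$ points per direction, fine enough that $2\pi|\xi\cdot(z-z')|\le1$ for all frequencies $\xi$, where $z'$ is the grid point nearest to $z$. Expand $e^{2\pi\ii\xi\cdot(z-z')}$ in a Taylor series of order $\cO(\log(1/h))$. Each monomial requires one FFT and two diagonal scalings. The evaluation matrix and its adjoint can thus be applied to the required accuracy in $\cO(n_\Sigma^{d-1}+M)$ operations, up to powers of $\log(1/h)$.

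For $P$, the points are the labels $\pi_\alpha(x)$ of the nodes $x$ with $\zeta_\alpha(x)\ne0$. A label is found by following the field for time $t_\alpha$, and then on to the cross-section with $x_d$ as the independent variable. A Runge--Kutta method of sufficiently high fixed order does this accurately enough in $\cO(h^{-\delta})$ steps.

By \eqref{eq:W}, the sesquilinear form of $E-\Lambda$ is
\[
\sum_{\alpha,\alpha'}\int(b\cdot\nabla\zeta_\alpha)(b\cdot\nabla\zeta_{\alpha'})\,(f_\alpha\circ\pi_\alpha)\,\overline{(f'_{\alpha'}\circ\pi_{\alpha'})}\,dx .
\]
Cover the support of each weight by finitely many subsets of $U_\alpha\cap U_{\alpha'}$ that are boxes in the coordinates $(t,z)$ of $U_\alpha$, and insert a fixed partition of unity. On each box $\pi_{\alpha'}$ is independent of $t$, so it equals a smooth map $\Gamma(z)$. Integrating in $t$ reduces the form to a fixed finite sum of terms
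\[
\int_{\TT^{d-1}}\rho(z)f_\alpha(z)\overline{f'_{\alpha'}(\Gamma(z))}\,dz ,
\]
where $\rho$ is smooth and compactly supported in the domain of $\Gamma$. A value of $\rho$ or $\Gamma$ costs $\cO(h^{-\delta})$ operations, by high-order integration along a field line with the Jacobian given by Liouville's formula.

For single Fourier modes $f_\alpha$ and $f'_{\alpha'}$, the derivatives of order $s$ of the integrand are $\cO(n_\Sigma^s)$. The trapezoidal rule with $\lceil n_\Sigma h^{-\delta}\rceil$ points per direction then has error $\cO(h^{\delta s})$ for every fixed $s\ge d$. As a matrix, this rule is a diagonal matrix placed between an evaluation matrix and the adjoint of another. Apply these as above, take the Hermitian part of the sum, and add $\Lambda$. Since $N\asymp h^{-d}$, the costs are as stated.
\end{proof}

\subsection{Main theoretical results}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
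Apply Lemma~\ref{lem:aux} with the pairs $(I,A_1)$ and $(P,h^{2-d}E)$. Clearly $A\le A_1$. By \eqref{eq:Wbound} we have $a(Wf)\lesssim f^*Ef$. By \eqref{eq:interp} and $\sigma\le h^{-2}$ we have $a(Wf-Pf)\lesssim h^{2p}\|f\|_{H^q}^2$. Hence
\begin{equation}\label{eq:Pbound}
a(Pf)\lesssim f^*Ef .
\end{equation}

Now let $u\in V_h$. Since $\epsilon\ge h^{2p}$, \eqref{eq:basic} gives $e(u)^2\lesssim a(u)$. Take $g$ from Lemma~\ref{lem:restrict}, and let $f$ be its Fourier truncation to $|\xi|_\infty\le n_\Sigma$. Then
\[
\|g-f\|\lesssim n_\Sigma^{-q}\|g\|_{H^q}\le h^p\|g\|_{H^q}\lesssim e(u).
\]
Combining this with \eqref{eq:Wbound}, \eqref{eq:interp} and \eqref{eq:g2} gives $\|u-Pf\|+\|b\cdot\nabla Wf\|\lesssim e(u)$. By \eqref{eq:g1} and \eqref{eq:basic},
\[
f^*\Lambda f\lesssim\sigma\|u\|^2+\epsilon\|u\|_{H^1}^2+e(u)^2\lesssim a(u).
\]
Thus $f^*Ef\lesssim a(u)$. By \eqref{eq:Pbound}, the remainder $v=u-Pf$ satisfies $a(v)+\|v\|^2\lesssim a(u)$, that is, $\|v\|_{A_1}\lesssim\|u\|_A$. So $u=v+Pf$ is the required decomposition.
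\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lock}]
Take $g$ from Lemma~\ref{lem:restrict}. By \eqref{eq:Wbound}, \eqref{eq:interp}, \eqref{eq:g1} and \eqref{eq:g2},
\[
\|u-I_hWg\|\lesssim\|b\cdot\nabla u\|+h\,e(u),\qquad \|I_hWg\|_{H^1}\lesssim\|g\|_{H^1}+e(u).
\]
Apply the inverse inequality to $u-I_hWg\in V_h$. Since $p\ge1$, this gives
\[
h^p\|u\|_{H^1}\lesssim\|b\cdot\nabla u\|+h^pe(u)+h^p\|g\|_{H^1}.
\]
Since $q\ge2$, for every $s>0$ there is $C_s$ with $\|g\|_{H^1}\le s\|g\|_{H^q}+C_s\|g\|$. With \eqref{eq:g1} we get
\[
e(u)\lesssim\|b\cdot\nabla u\|+(h^p+s)\,e(u)+C_sh^p\|u\| .
\]
For a small fixed $s$ and small $h$, the middle term is absorbed. Finally, $h^p\|u-\Pi u\|\lesssim h^p\|\nabla u\|/n_0\le e(u)/n_0$, which is absorbed for a large fixed $n_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The outer iteration for $\epsilon\ge h^{2p}$.} Use Lemma~\ref{lem:fast} with $m=2p+1$. As $E\ge\Lambda\ge h^{2p}I$, we have $\frac12E\le\wt E\le2E$. As $A\lesssim I$, we also have
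\[
|\wt E^{-1/2}(\wt P-P)^*r|\lesssim h^{p+1}\|r\|_{A^{-1}}.
\]
Theorems~\ref{thm:shift} and~\ref{thm:equiv} and the triangle inequality now give
\begin{equation}\label{eq:B}
B:=B_1+h^{d-2}\wt P\wt E^{-1}\wt P^*\asymp A^{-1}.
\end{equation}

Let $A'\asymp A$ be any Hermitian matrix that can be applied in $\cO(N)$ operations. Richardson iteration for $A'$, preconditioned by $B$ with a fixed damping parameter, contracts the $A'$-norm of the error by a fixed factor. Replace the solve with $\wt E$ by CG, started from zero and run to relative $\wt E$-norm error $\eta_0$. If $r$ is the current residual and $f$ is the CG error, the upper bound in \eqref{eq:B}, used twice, gives
\[
\|h^{d-2}\wt Pf\|_A^2\lesssim h^{d-2}\|f\|_{\wt E}^2\le\eta_0^2\,h^{d-2}\,r^*\wt P\wt E^{-1}\wt P^*r\lesssim\eta_0^2\|r\|_{A^{-1}}^2 .
\]
The last norm is comparable to the $A'$-norm of the current error. The iteration therefore still contracts for a small fixed $\eta_0$, and $\cO(\log(2/\eta))$ outer steps suffice.

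\emph{The cross-section solve.} We have $\wt E\ge\frac12\Lambda$, and $\wt E\lesssim\Lambda+I$ by \eqref{eq:Wbound}. Let $n_*\ge1$. On the span of the frequencies with $|\xi|_\infty>n_*$, \eqref{eq:Lambda} gives
\[
\wt E\lesssim(1+1/\lambda_*)\Lambda,\qquad \lambda_*=\epsilon n_*^2+h^{2p}n_*^{2q}.
\]
This span has codimension $\cO(n_*^{d-1})$. By the min-max principle, only $\cO(n_*^{d-1})$ eigenvalues of $\Lambda^{-1}\wt E$ exceed a fixed multiple of $1+1/\lambda_*$. By (F2), CG needs $\cO(n_*^{d-1}+\lambda_*^{-1/2})$ steps.

For $n_*=h^{-p/(p+d)}$ both terms are at most $h^{-(d-1)p/(p+d)}$. By Lemma~\ref{lem:fast}, one solve costs $\cO(N^\delta h^{-\kappa})$, where
\[
\kappa=(d-1)\,p\,\Big(\frac1{p+1}+\frac1{p+d}\Big).
\]
If $d=2$, then $\kappa<2$. If $d=3$, then $\kappa\le3$ exactly when $p^2-4p-9\le0$, that is, when $p\le5$. If $d=3$ and $\epsilon\ge h^3$, take $n_*=h^{-1/2}$ instead. Then $\lambda_*\ge h^2$, so $\cO(h^{-1})$ steps of cost $\cO(h^{-2}N^\delta)$ suffice. In the remaining case $\kappa=3\theta$. An outer step therefore always costs $\cO(N^{\theta+\delta})$. Taking $A'=A$ proves the theorem for $\epsilon\ge h^{2p}$.

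\emph{The case $\epsilon<h^{2p}$.} Let $A^\sharp$ be the stiffness matrix with $\epsilon$ and $\sigma$ replaced by $h^{2p}$ and $\max\{\sigma,h^{2p}\}$. Let $V$ be the matrix with $n_0^d$ columns, formed from integrals of basis functions over the cubes of side $1/n_0$, for which $|V^*u|^2=h^{2-d+2p}\|\Pi u\|^2$. By Theorem~\ref{thm:lock},
\[
A':=A+VV^*\asymp A^\sharp .
\]
The first two parts, applied to $A^\sharp$, thus solve systems with $A'$. With $z=(A')^{-1}r$ and $Y=(A')^{-1}V$, the Woodbury identity gives
\[
A^{-1}r=z+Y(I-V^*Y)^{-1}V^*z,\qquad (I-V^*Y)^{-1}=I+V^*A^{-1}V .
\]
We have $\|V\|\lesssim1$. By \eqref{eq:basic}, the norms of $A^{-1}$, $(A')^{-1}$, $Y$ and $(I-V^*Y)^{-1}$ are $\cO(\epsilon^{-1}h^{-2})$. It is therefore enough to compute $z$ and the $n_0^d$ columns of $Y$ to relative accuracy $\eta(\epsilon h)^C$, for a sufficiently large absolute constant $C$. This takes $\cO(\log(2/(\epsilon h\eta)))$ outer steps. Since $\delta$ is arbitrary, the factor $\log(1/h)$ is absorbed by $N^\delta$.
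\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Take $n_*=h^{-1/2}$, so that $\lambda_*\ge h^{p-1}$. Assemble the block of $\wt E$ with $|\xi|_\infty\le n_*$ using $\cO(n_*^{d-1})$ products, and compute its Cholesky factorization in $\cO(n_*^{3(d-1)})$ operations. The total is $\cO(N^{1+\delta})$. Precondition $\wt E$ by this block on the low frequencies and by $\Lambda+I$ on the others.

Split $f=f_{\rm lo}+f_{\rm hi}$ accordingly. Then $\|f_{\rm hi}\|_{\Lambda+I}^2\lesssim h^{1-p}\|f\|_{\wt E}^2$. Since $\wt E\lesssim\Lambda+I$, the same bound holds for $\|f_{\rm lo}\|_{\wt E}^2$. By Lemma~\ref{lem:aux}, the preconditioned condition number is $\cO(h^{1-p})$, which is $\cO(h^{-2})$ for $p\le3$. So (F1) needs $\cO(h^{-1})$ steps, each costing $\cO(h^{1-d}N^\delta)$. Substituting the resulting matrix for $\wt E^{-1}$ in \eqref{eq:B} completes the proof.
\end{proof}

\end{document}
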